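# Minimax Contraction through Posterior Projections

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A projected posterior is obtained by mapping each draw from an unconstrained posterior to a nearest point of a constraint set. Existing general theory shows that this preserves the contraction rate of the unconstrained posterior, which may be far slower than the constraint allows. We show that a suitable choice of distance closes this gap. For every closed convex subset of a separable Hilbert space, we construct a translation-invariant distance, depending on the set alone, whose projection always preserves the original rate. If the linear functionals of the posterior error are sub-Gaussian, the projection also attains the minimax rate over the set, plus a bias term, at every sample size. The unconstrained posterior need not be consistent. When the bias is small, projection in a single norm is also minimax. The main tool is an inequality of Rogers–Shephard type for local packing numbers. For arbitrary closed sets, a distance that is not translation invariant gives local minimax rates, up to a constant factor in the noise level. Two lower bounds show that these classes of distances are needed: every inner-product norm loses a polynomial factor on some convex sets, and every norm does so on some non-convex sets.

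*Some key words:* Contraction rate; Convexity; Difference body; Local entropy; Minimax rate; Projected posterior.

## 1. INTRODUCTION

Posterior projection separates model fitting from the enforcement of a constraint. One samples from a convenient unconstrained posterior and then moves each draw to the constraint set. The method was developed for ordered parameters by Dunson & Neelon (2003), and for monotone functions by Lin & Dunson (2014) and Chakraborty & Ghosal (2021). Patra & Dunson (2018) gave a general theory. Their Theorem 2 states that projection onto a closed convex set containing the truth does not slow contraction, and their Theorem 5 says the same for Stiefel manifolds. Astfalck et al. (2026, Theorem 5) extend this to closed sets with unique projections.

These theorems show no benefit from the constraint. For a $p$-dimensional normal mean with a flat prior they give the rate $(p/n)^{1/2}$, however small the constraint set is. A sharper analysis of the usual projection cannot fully repair this, because least squares is not minimax over every convex set (Birgé, 2006; Chatterjee, 2014; Prasadan & Neykov, 2024). The distance is, however, at the statistician's disposal. Astfalck et al. (2026) discuss Mahalanobis norms, and Freyberger & Kappenberg (2026) optimize over such norms for linear inequalities in fixed dimension. We ask whether some distance makes the projected posterior minimax over an arbitrary constraint set.

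Two lines of work on point estimation are close to this question. The first uses tests between points of a net (Le Cam, 1973; Birgé, 1983, 2006). In this tradition, Neykov (2022) characterized the Gaussian minimax rate over convex sets by local entropy. His multistage estimator adapts to the true point and, for bounded sets, allows sub-Gaussian noise of unknown level. It is not defined by minimizing a distance. The second line minimizes a distance built from finitely many linear functionals (Yatracos, 1985; Juditsky & Nemirovski, 2020). Its guarantees involve global entropy, or give near-optimality for structured classes of sets with functionals tuned to the noise level.

Our main result, Theorem 1, gives one minimal distance map for each closed convex set. The map retains the rate guarantee of Patra & Dunson in Hilbert space and is minimax up to a universal constant at all noise levels. No symmetry, boundedness or entropy regularity is required. The difficulty is that a translation-invariant distance must handle all chords of the set at once, whereas minimax lower bounds concern one neighbourhood at a time. Lemma 2 shows that, for convex sets, the first complexity is controlled by the second. Theorem 2 shows that no choice of Mahalanobis norm has the same property. Theorems 3 and 4 treat non-convex sets. All proofs are in the Supplementary Material.

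## 2. THEORY & METHODS

### 2.1. Notation and formulation

Let $(\Theta,\|\cdot\|)$ be a separable real Hilbert space and $K\subset\Theta$ a nonempty closed set. Write $\mathbb B(x,r)$ for an open ball and $K-K=\{x-x':x,x'\in K\}$. A set is $\delta$-separated if its distinct points are at distance at least $\delta$.

The data $X^{(n)}$ are generated under $\theta_0$, and $\theta$ is a draw from the unconstrained posterior $\Pi(\cdot\mid X^{(n)})$. We write $\operatorname{pr}$ for their joint law. The posterior contracts at rate $\epsilon_n$ if $\operatorname{pr}(\|\theta-\theta_0\|>M_n\epsilon_n)\to0$ for every $M_n\to\infty$. Our bounds are non-asymptotic, so $\Theta$, $K$ and $\theta_0$ may vary with $n$.

**Assumption 1.** There is a decomposition $\theta-\theta_0=W+\Delta$ into random elements of $\Theta$ such that, for some $\sigma>0$,
$$
\operatorname{pr}(|\langle v,W\rangle|\ge t)\le 2e^{-t^2/(2\sigma^2)}\qquad(\|v\|=1,\ t>0).
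$$

This condition concerns one direction at a time, and $\|W\|$ can be arbitrarily large compared with $\sigma$. In the examples of §5, $\sigma$ is of order $n^{-1/2}$ and $\Delta$ is the bias of the posterior mean.

**Assumption 2.** A reference experiment $(Q_x)_{x\in K}$ is given whose Kullback–Leibler divergences satisfy, for some $\tau>0$,
$$
\mathrm{KL}(Q_x,Q_{x'})\le \frac{\|x-x'\|^2}{2\tau^2}\qquad(x,x'\in K).
$$

The reference experiment only supplies a benchmark. Gaussian white noise of level $\tau$ always qualifies. When the sampling model itself qualifies, it is the natural choice. For $A\subset K$, define the minimax radius
$$
R(A)=\inf\Big\{r\ge0:\ \sup_{x\in A}Q_x(\|\hat x-x\|>r)\le \tfrac14\ \text{ for some estimator }\hat x\Big\},
\tag{1}
$$
where randomized estimators are allowed. By Markov's inequality, $R(A)$ is at most four times the minimax expected error over $A$.

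### 2.2. Metric projection in a weaker distance

**Definition 1.** Let $\rho$ be a semimetric on $\Theta$. A Borel map $T:\Theta\to K$ is a $\rho$-projection with factor $\lambda\ge1$ if
$$
\rho(y,Ty)\le\lambda\inf_{x\in K}\rho(y,x)\qquad(y\in\Theta).
$$
When $\lambda=1$ we simply call it a $\rho$-projection. The projected posterior is the conditional law of $T\theta$ given the data.

**Lemma 1.** *Suppose that $\|x-x'\|\le c\,\rho(x,x')$ for all $x,x'\in K$. Then a $\rho$-projection with factor $\lambda$ satisfies*
$$
\|Ty-x\|\le c(1+\lambda)\,\rho(y,x)\qquad(y\in\Theta,\ x\in K).
$$

This is the familiar triangle inequality argument for projected posteriors. Assumption 4 of Patra & Dunson (2018) makes the loss and the projection distance equivalent on all of $\Theta$, but the argument needs the comparison only on $K$. We therefore seek a distance that is comparable to the norm on $K$ and much smaller on typical posterior errors.

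## 3. METRIC PROJECTION ONTO CONVEX SETS

### 3.1. Construction of the distance

Let $K$ be closed and convex. The directions of its chords of length at least $t$ form the set
$$
S(t)=\{x/\|x\|:\ x\in K-K,\ \|x\|\ge t\}.
$$
Let $N(t)\in\{0,1,\ldots,\infty\}$ be the supremum of the cardinalities of the $1$-separated subsets of $S(t)$. Since $N$ is non-increasing, there is an integer $k_1$ such that $N(2^k)$ is constant for $k\ge k_1$.

Take a maximal $1$-separated subset $V_{k_1}$ of $S(2^{k_1})$, and put $V_k=V_{k_1}$ for $k>k_1$. For $k<k_1$, successively extend $V_{k+1}$ to a maximal $1$-separated subset $V_k$ of $S(2^k)$. Unit vectors at distance less than one have inner product greater than $1/2$. Hence, for every $k\in\mathbb Z$,
$$
V_{k+1}\subset V_k,\qquad |V_k|\le N(2^k),\qquad \sup_{v\in V_k}\langle v,u\rangle\ge\tfrac12\quad\text{for all }u\in S(2^k).
\tag{2}
$$
With empty suprema equal to zero, define
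$$
\rho_K(y)=\sup_{k\in\mathbb Z}\ \min\Big\{2^k,\ \sup_{v\in V_k}|\langle v,y\rangle|\Big\},\qquad \rho_K(y,z)=\rho_K(y-z).
\tag{3}
$$

The same directions define a norm. If $N(t)=\infty$ for all $t$, put $\|\cdot\|_K=\|\cdot\|$. Otherwise, list the elements of the sets $V_k$ with $N(2^k)<\infty$ as $v_1,v_2,\ldots$, so that each such $V_k$ is an initial segment. Choose unit vectors $(u_j)_{j\ge2}$ with $u_{2j}=v_j$ whenever $v_j$ is defined, and with the remaining terms dense in the unit sphere. Put
$$
\|y\|_K=\sup_{j\ge2}\frac{|\langle u_j,y\rangle|}{(\log j)^{1/2}}.
\tag{4}
$$
Weights of this form are standard in the theory of Gaussian suprema (Talagrand, 1987). The use of a weak norm in which a nonparametric posterior fluctuates at rate $n^{-1/2}$ follows Castillo & Nickl (2013).

### 3.2. Convergence on convex sets

Let $m(\delta)$ be the supremum, over $a\in K$, of the cardinalities of the $\delta$-separated subsets of $K\cap\mathbb B(a,4\delta)$. This is the local packing number that enters minimax lower bounds. In contrast, $N(t)$ counts directions of chords located anywhere in $K$.

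**Lemma 2.** *For every convex $K$ and every $\delta>0$, $\ N(6\delta)\le m(\delta)^2$.*

Lemma 2 is a dimension-free, local counterpart of the inequality of Rogers & Shephard (1957), which bounds the volume of $K-K$ in terms of that of $K$. Mourtada (2023) compares $K$ and $K-K$ for a different quantity, the minimax regret in universal coding.

**Theorem 1.** *Let $K$ be a nonempty closed convex subset of $\Theta$. Then $\rho_K$ is a translation-invariant semimetric with convex balls, and $\|\cdot\|_K$ is a continuous norm. There exist a $\rho_K$-projection $T$ and a $\|\cdot\|_K$-projection $T'$, depending only on $K$, with the following properties.*

*(i) For all $y\in\Theta$ and $x\in K$, $\ \|Ty-x\|\le4\|y-x\|$.*

*(ii) Suppose that Assumptions 1 and 2 hold and that $R=R(K)<\infty$. Put $\kappa=\max(1,\sigma/\tau)$ and $a=\max\{\log2,(36R/\tau)^2\}$. For any $\theta_0\in\Theta$ and $M\ge1$,*
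$$
\operatorname{pr}\big\{\|T\theta-\theta_0\|>288\,\kappa MR+4\|\Delta\|+5\operatorname{dist}(\theta_0,K)\big\}\le e^{-aM^2}\le 2^{-M^2}.
$$

*(iii) Under the conditions of (ii), if $\theta_0\in K$, then*
$$
\operatorname{pr}\big\{\|T'\theta-\theta_0\|>432\,\kappa R\,(M+\|\Delta\|/\sigma)\big\}\le2^{-M^2}.
$$

Part (i) requires nothing of the posterior. Since it holds draw by draw, it recovers Theorem 2 of Patra & Dunson (2018) in Hilbert space, including its almost sure form. Part (ii) replaces the unconstrained rate by the minimax rate and allows the constraint to be misspecified. Part (iii) obtains the minimax rate with a norm, at the price of requiring a smaller bias. Neither map uses the sample size, the prior, the likelihood or $\sigma$.

**Corollary 1.** *Let $\theta_0\in K$. Suppose that Assumptions 1 and 2 hold for each $n$, with $\sigma_n/\tau_n$ bounded and minimax radius $R_n$, and that $\|\Delta\|=O_{\operatorname{pr}}(b_n)$. If the unconstrained posterior contracts at rate $\epsilon_n$, which need not tend to zero, then its projection by $T$ contracts at rate*
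$$
\min(\epsilon_n,\ R_n+b_n).
$$

The term $R_n$ cannot be improved uniformly over $K$ when the reference experiment is the sampling model. A draw from any data-dependent distribution is a randomized estimator. By (1), for each $r<R_n$ it misses some $\theta_0\in K$ by more than $r$ with probability exceeding $1/4$. Thus, when $b_n=O(R_n)$ uniformly over $K$, no prior placed directly on $K$ has a faster uniform rate than the projected posterior.

### 3.3. Projection in an inner-product norm

Consider $n$ observations from $N(\theta_0,I_p)$ and a flat prior. Under $\operatorname{pr}$,
$$
\theta=\theta_0+\sigma Z,\qquad Z\sim N(0,I_p),\qquad \sigma^2=2/n.
\tag{5}
$$
With the sampling model as reference experiment, $\Delta=0$ and $\kappa=\sqrt2$. Both $T$ and $T'$ are therefore minimax over every closed convex set. For a non-random positive definite matrix $A$, let $T_A$ denote projection in the norm $(y^{\mathsf T}Ay)^{1/2}$.

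**Theorem 2.** *Let $L\ge5$ be an integer, let $p=33L^3$, and set*
$$
K=\sigma\operatorname{conv}\big(\{x:\|x\|_1\le L\}\cup\{x:\|x\|\le L^{1/2}\}\big)\subset\mathbb R^p .
$$
*In model (5), $R(K)\le2\sigma L^{1/2}\{2\log(8p)\}^{1/4}$. Nevertheless, for every positive definite $A$ there is $\theta_0\in K$ such that*
$$
\operatorname{pr}(\|T_A\theta-\theta_0\|>\sigma L/2)\ge1-7/L^2 .
$$

Take $n=p$. The unconstrained posterior is then inconsistent, so the earlier transfer theorems give no convergence. Every Euclidean or Mahalanobis projection, even one tuned to $K$ and $n$, has worst-case error of order at least $n^{-1/6}$. The projections of Theorem 1 contract at rate $n^{-1/3}(\log n)^{1/4}$.

## 4. METRIC PROJECTION ONTO NON-CONVEX SETS

### 4.1. Convergence on arbitrary closed sets

Now let $K$ be any nonempty closed set, such as a Stiefel manifold or a set of low-rank matrices. Define the local minimax radius at $x\in K$ by
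$$
R_{\rm loc}(x)=\sup\big\{s>0:\ R\{K\cap\mathbb B(x,17s)\}\ge s/2\big\}.
$$
It is the largest scale at which estimation remains hard even when the parameter is known to lie within a comparable distance of $x$. Since $R$ is monotone under inclusion, $R_{\rm loc}(x)\le2R(K)$.

**Theorem 3.** *For every nonempty closed $K\subset\Theta$, there are a semimetric $\rho$ and a $\rho$-projection $T$ with factor $2$, depending only on $K$, with the following properties.*

*(i) For all $y\in\Theta$ and $x\in K$, $\ \|Ty-x\|\le48\|y-x\|$.*

*(ii) If Assumptions 1 and 2 hold with $\tau\ge122\sigma$, then for $\theta_0\in K$ and $M\ge1$,*
$$
\operatorname{pr}\big[\|T\theta-\theta_0\|>48\{R_{\rm loc}(\theta_0)+2M\sigma+\|\Delta\|\}\big]\le2e^{-M^2}.
$$

In model (5), the choice $\tau=122\sigma$ makes the benchmark the same experiment with a fixed fraction of the sample size. The proof uses the pairwise tests of Le Cam (1973) and Birgé (1983, 2006), and as a statement about point estimators the theorem is close to their work and to Neykov (2022). The additional step combines the tests at all scales into one semimetric, to which Lemma 1 applies.

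### 4.2. The role of convexity

The semimetric in Theorem 3 need not be translation invariant. In general it cannot be replaced by a norm.

**Theorem 4.** *In model (5), for every sufficiently large $p$ there is a compact set $K\subset\mathbb R^p$ with the following properties. In the Gaussian reference experiment of any level $\tau\le122\sigma$, $R(K)\le3\sigma$. For every norm on $\mathbb R^p$ and every projection $T$ onto $K$ in that norm, there is $\theta_0\in K$ such that*
$$
\operatorname{pr}\big(\|T\theta-\theta_0\|\ge\sigma p^{1/4}/4\big)\ge3/4 .
$$

For $n=p$, every norm thus gives a worst-case error of order at least $n^{-1/4}$, while Theorem 3 gives the rate $n^{-1/2}$.

## 5. EXAMPLES

### 5.1. Normal means with a log-concave prior

Let $Y\sim N(\theta_0,I_p/n)$ and let the prior have any log-concave density. By the inequality of Brascamp & Lieb (1976), a density proportional to $\exp(-n\|x\|^2/2)$ times a log-concave function has covariance at most $I_p/n$. This applies to the posterior and to all its exponential tilts. Writing $\mu(Y)$ for the posterior mean, we obtain
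$$
E\{e^{\langle v,\theta-\mu(Y)\rangle}\mid Y\}\le e^{\|v\|^2/(2n)}.
$$
The Jacobian of $\mu$ is $n$ times the posterior covariance, so $\mu$ is $1$-Lipschitz. Gaussian concentration gives the same bound for the moment generating function of $\mu(Y)-E\mu(Y)$.

Assumption 1 therefore holds with $\sigma^2=2/n$ and $\Delta=E\mu(Y)-\theta_0$. For every closed convex $K$ containing $\theta_0$, the projected posterior contracts at the minimax rate plus the bias of the unconstrained posterior mean, whatever the dimension.

### 5.2. An undersmoothing Gaussian process prior

Observe $Y_j=\theta_{0j}+n^{-1/2}Z_j$ for $j\ge1$, and use independent priors $N(0,j^{-1-2\alpha})$ with $\alpha>0$. Put $a_j=n/(n+j^{1+2\alpha})$. We may take $\Delta_j=-(1-a_j)\theta_{0j}$, and then the $W_j$ are independent centred normal variables with variances $(a_j^2+a_j)/n\le2/n$.

Let $K=\{x:\sum_j j^{2\beta}x_j^2\le1\}$ with $\beta>\alpha$, for which $R_n\asymp n^{-\beta/(1+2\beta)}$ (Tsybakov, 2009). Uniformly over $\theta_0\in K$,
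$$
\|\Delta\|\le\sup_j\frac{j^{-\beta}}{1+nj^{-1-2\alpha}}\le n^{-\min\{1,\,\beta/(1+2\alpha)\}}\le n^{-\beta/(1+2\beta)} .
$$
Here $\|W\|$ is of order $n^{-\alpha/(1+2\alpha)}$, which is the rate supplied by the earlier transfer theorems. Corollary 1 gives $n^{-\beta/(1+2\beta)}$.

### 5.3. Constrained binomial probabilities

Let $X_j\sim\mathrm{Bin}(n,\theta_{0j})$ independently for $j=1,\ldots,p$, with uniform priors. Let $K\subset[c,1-c]^p$ be closed and convex, where $0<c<1/2$. A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/\{4(a+b+1)\}$ (Marchal & Arbel, 2017). Combining this with Hoeffding's lemma for the posterior means gives Assumption 1 with
$$
\sigma^2=1/(2n),\qquad \Delta_j=(1-2\theta_{0j})/(n+2).
$$
Bounding the Kullback–Leibler divergence by the chi-squared divergence gives Assumption 2 for the sampling model, with $\tau^2=c(1-c)/(2n)$. For fixed $c$ and $\theta_0\in K$, the projected rate is $R_n+p^{1/2}/n$, compared with the unconstrained rate $(p/n)^{1/2}$.

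## 6. SUMMARY & FUTURE RESEARCH

With a suitable distance, projection recovers the full minimax benefit of a constraint. Norms suffice for all convex sets, although inner-product norms do not. Semimetrics suffice for all closed sets, in the sense of Theorem 3, although norms do not.

Our results concern Hilbert-norm loss, and the constants have not been optimized. We make no claim of computational efficiency: projection in (4) is a convex problem, but the number of relevant directions can be exponential in $R^2/\tau^2$. It would be useful to identify constraints for which a tractable norm can replace (4). The coverage of the resulting credible sets also remains to be studied.

## 7. SUPPLEMENTARY MATERIAL

### 7.1. Projection and packing inequalities

*Proof of Lemma 1.* Both $Ty$ and $x$ lie in $K$, so
$$
\|Ty-x\|\le c\{\rho(Ty,y)+\rho(y,x)\}\le c(\lambda+1)\rho(y,x).\qquad\square
$$

*Proof of Lemma 2.* We may suppose that $m=m(\delta)<\infty$ and $N(6\delta)\ge1$. The set $K-K$ is convex and contains zero, so $6\delta S(6\delta)\subset K-K$. It suffices to show that $q\le m^2$ whenever $x_1,\ldots,x_q\in K-K$ have norm $6\delta$ and are $6\delta$-separated.

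Write $x_i=y_i'-y_i$ with $y_i,y_i'\in K$. Let $K_0\subset K$ be the convex hull of these $2q$ points, which is compact. Choose a maximal $\delta$-separated subset $\mathcal N$ of $K_0$, and a maximal $4\delta$-separated subset $\mathcal W$ of $\mathcal N$. Both are finite. The balls $\mathbb B(w,4\delta)$, $w\in\mathcal W$, cover $\mathcal N$, and hence
$$
|\mathcal N|\le m|\mathcal W| .
$$

For each $i$ and each $w\in\mathcal W$, the midpoint $(y_i+w)/2$ lies in $K_0$. Choose $a(i,w)\in\mathcal N$ at distance less than $\delta$ from it. For fixed $i$ these midpoints are $2\delta$-separated, so $w\mapsto a(i,w)$ is injective. By the pigeonhole principle, some $a\in\mathcal N$ is the image of at least
$$
q|\mathcal W|/|\mathcal N|\ge q/m
$$
pairs $(i,w_i)$, and these pairs have distinct indices $i$.

For these indices put $z_i=(y_i'+w_i)/2\in K$. Then $\|z_i-a-x_i/2\|<\delta$, so
$$
\|z_i-a\|<4\delta,\qquad \|z_i-z_j\|>3\delta-2\delta=\delta\quad(i\ne j).
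$$
There can be at most $m$ such points. Thus $q/m\le m$. $\square$

The next lemma is a standard consequence of the inequalities of Fano and Pinsker (Tsybakov, 2009, Ch. 2).

**Lemma S1.** *Under Assumption 2, let $A\subset K$ be nonempty and $\delta$-separated, with diameter at most $D$ and $R(A)<\delta/2$. Then $\log|A|\le1.6D^2/\tau^2$.*

*Proof.* By passing to finite subsets, we may assume $2\le|A|<\infty$. Put $I=D^2/(2\tau^2)$. Take an estimator that achieves a radius less than $\delta/2$ in (1), and round it to the nearest point of $A$. It identifies every element of $A$ with probability at least $3/4$.

Any two of the laws $Q_x$, $x\in A$, are therefore at total variation distance at least $1/2$. Pinsker's inequality gives $I\ge1/2$. Fano's inequality then gives
$$
\tfrac34\log|A|\le I+\log2\le(1+2\log2)I,
$$
which implies the claim. $\square$

**Lemma S2.** *Let $K$ be convex, and suppose that Assumption 2 holds with $R=R(K)<\infty$. For every $t>12R$, either $N(t)=0$ or*
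$$
\log2\le\log\{2N(t)\}\le(36R/\tau)^2 .
$$

*Proof.* Suppose $N(t)\ge1$, and take $\delta\in(2R,t/6]$. The set $K$ contains a segment of length $6\delta$, so $m(\delta)\ge2$. Lemma S1 with $D=8\delta$ gives $\log m(\delta)\le102.4\,\delta^2/\tau^2$. By monotonicity of $N$ and Lemma 2,
$$
\log\{2N(t)\}\le\log\{2m(\delta)^2\}\le3\log m(\delta)\le(18\delta/\tau)^2 .
$$
Let $\delta$ decrease to $2R$. $\square$

### 7.2. Posterior convergence on convex sets

*Proof of Theorem 1.*

*Step 1: the two distances.* Each term in the supremum (3) is a truncated seminorm. Thus $\rho_K$ is even and subadditive, and $\rho_K(y)\le\|y\|$. For nonzero $x\in K-K$, choose $k$ with $2^k\le\|x\|<2^{k+1}$. By (2),
$$
\rho_K(x)\ge\min(2^k,\|x\|/2)=\|x\|/2 .
\tag{S1}
$$
For $t>0$, let $k(t)$ be the least integer $k$ with $2^k>t$. The sets $V_k$ are nested, so
$$
\{y:\rho_K(y)\le t\}=\{y:|\langle v,y\rangle|\le t\ \text{ for all }v\in V_{k(t)}\},\qquad |V_{k(t)}|\le N(t).
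\tag{S2}
$$
In particular, the balls of $\rho_K$ are convex.

Formula (4) defines a norm because the $u_j$ are dense in the unit sphere, and $\|y\|_K\le\|y\|/(\log2)^{1/2}$. If $N(2^k)<\infty$, each element of $V_k$ equals some $u_j$ with $j\le2N(2^k)$. By (2),
$$
\|x\|\le2\big[\log\{2N(2^k)\}\big]^{1/2}\|x\|_K\qquad(x\in K-K,\ \|x\|\ge2^k).
\tag{S3}
$$

*Step 2: existence and measurability.* Let $\phi$ be either $\rho_K$ or $\|\cdot\|_K$, and put $h(y)=\inf_{x\in K}\phi(y-x)$. Both $\phi$ and $h$ are Lipschitz. The sets $\{x\in K:\phi(y-x)\le c\}$ are closed and convex. They are bounded by (S1) or (S3), or trivially if $\phi=\|\cdot\|$, and so they are weakly compact. The set of minimizers is therefore nonempty, closed and convex. Define the projection of $y$ to be its unique element $x^*(y)$ of least Hilbert norm.

To verify measurability, fix a dense sequence $(x_i)$ in $K$, and put
$$
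I_j(y)=\{i:\phi(y-x_i)<h(y)+1/j\}.
$$
Let $f_j(y)$ be the first $x_i$ with $i\in I_j(y)$ and $\|x_i\|<\inf_{l\in I_j(y)}\|x_l\|+1/j$. The map $f_j$ is Borel, and $\|f_j(y)\|\le\|x^*(y)\|+1/j$. Every weak cluster point of $\{f_j(y)\}_j$ is a minimizer of norm at most $\|x^*(y)\|$, and hence equals $x^*(y)$. Weak convergence and the bound on the norms give $f_j(y)\to x^*(y)$ in norm. Thus $x^*$ is Borel.

*Step 3: parts (i) and (ii).* By (S1) and Lemma 1,
$$
\|Ty-x\|\le4\rho_K(y-x)\qquad(y\in\Theta,\ x\in K).
$$
Since $\rho_K\le\|\cdot\|$, this proves (i). Taking $y=\theta$, and taking $x$ to be the point of $K$ nearest to $\theta_0$ in the Hilbert norm, gives
$$
\|T\theta-\theta_0\|\le4\rho_K(W)+4\|\Delta\|+5\operatorname{dist}(\theta_0,K).
\tag{S4}
$$

If $R=0$, Lemma S2 forces $N(t)=0$ for all $t>0$. Then $K$ is a singleton, and (ii) and (iii) are trivial. Otherwise put $t=72\kappa MR>12R$. If $N(t)=0$, then $\rho_K(W)\le t$ by (S2). If $N(t)\ge1$, Lemma S2 shows that $a=(36R/\tau)^2$ and $2N(t)\le e^a$. Since $\sigma\le\kappa\tau$, we also have $t^2/(2\sigma^2)\ge2aM^2$. A union bound in (S2) gives
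$$
\operatorname{pr}\{\rho_K(W)>t\}\le2N(t)e^{-t^2/(2\sigma^2)}\le e^{a-2aM^2}\le e^{-aM^2}.
$$
Together with (S4), this proves (ii).

*Step 4: part (iii).* As $R<\infty$, Lemma S2 shows that $\|\cdot\|_K$ is given by (4). Suppose that $x\in K-K$ and $\|x\|>24R$. The integer $k$ with $2^k\le\|x\|<2^{k+1}$ satisfies $2^k>12R$, so (S3) and Lemma S2 give $\|x\|\le72R\|x\|_K/\tau$. Hence
$$
\|x\|\le R\max(24,\ 72\|x\|_K/\tau)\qquad(x\in K-K).
\tag{S5}
$$
By Assumption 1,
$$
\operatorname{pr}(\|W\|_K>3M\sigma)\le2\sum_{j\ge2}j^{-9M^2/2}\le2^{-M^2}\cdot2\sum_{j\ge2}j^{-7/2}\le2^{-M^2}.
$$
Outside this event,
$$
\|T'\theta-\theta_0\|_K\le2\|\theta-\theta_0\|_K\le6(M\sigma+\|\Delta\|).
$$
Substituting this in (S5) proves (iii). $\square$

*Proof of Corollary 1.* Apply Theorem 1(i) along those $n$ for which $\epsilon_n\le R_n+b_n$, and Theorem 1(ii) along the others. $\square$

### 7.3. Lower bound for inner-product norms

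*Proof of Theorem 2.* Rescale so that $\sigma=1$. The support function of $K$ is
$$
h_K(g)=\max(L\|g\|_\infty,\ L^{1/2}\|g\|).
$$

For the upper bound, let $\hat x\in K$ be nearest to the sample mean in $\|\cdot\|_\infty$, and put $w=\hat x-\theta_0\in2K$. The coordinates of the sample mean have variance $1/2$. Thus $\|w\|_\infty\le2\{2\log(8p)\}^{1/2}$ with probability at least $3/4$. The inequality $\|w\|^2\le2h_K(w)$ gives
$$
\|w\|\le\max\{2L^{1/2},\ (2L\|w\|_\infty)^{1/2}\},
$$
and the bound on $R(K)$ follows.

For the lower bound, let $A$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_p>0$, and put $q=4L^2$. Let $H$ be the orthogonal projection onto the span of the first $q$ eigenvectors. Let $A'$ have the same eigenvectors as $A$, with eigenvalues $\min(\lambda_j,\lambda_q)$, and let $F$ be its Frobenius norm. Then $\|A'\|_{\rm op}=\lambda_q\le F/(2L)$.

The quantities $\|He_i\|^2/q+\|A'e_i\|^2/F^2$ sum to $2$ over the standard basis vectors $e_i$. We can therefore choose $i$ with
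$$
\|He_i\|\le2L(2/p)^{1/2},\qquad \|A'e_i\|\le F(2/p)^{1/2}.
$$
Set $\theta_0=Le_i$ and $b=A(I-H)e_i=(I-H)A'e_i$, so that $\|b\|\le F(2/p)^{1/2}$.

The variable $\|A'Z\|^2$ has mean $F^2$ and variance at most $2\lambda_q^2F^2\le F^4/(2L^2)$. Two applications of Chebyshev's inequality show that the event
$$
\|A'Z\|\ge3F/4,\qquad |\langle Z,b\rangle|\le L\|b\|/2
\tag{S6}
$$
has probability at least $1-3/L^2-4/L^2$.

Suppose that (S6) holds and that $w=T_A\theta-\theta_0$ satisfies $\|w\|\le L/2$. We derive a contradiction. Put $g=A(\theta-T_A\theta)=A(Z-w)$. Then
$$
\|g\|\ge\|A'(Z-w)\|\ge3F/4-F/4=F/2>0 .
$$
Consequently,
$$
g_i=\langle g,He_i\rangle+\langle Z-w,b\rangle\le2L(2/p)^{1/2}\|g\|+LF(2/p)^{1/2}\le4L(2/p)^{1/2}\|g\|<L^{-1/2}\|g\|,
\tag{S7}
$$
where the last step uses $p>32L^3$.

On the other hand, the first-order condition for $T_A\theta$ is $\langle g,T_A\theta\rangle=h_K(g)$. Write $T_A\theta$ as a convex combination of the points $\pm Le_j$ and one point of norm at most $L^{1/2}$. Its $i$th coordinate is at least $L/2>L^{1/2}$, so $Le_i$ has positive weight. Every point with positive weight must maximize $\langle g,\cdot\rangle$ over $K$. Hence $Lg_i=h_K(g)\ge L^{1/2}\|g\|$, which contradicts (S7). $\square$

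### 7.4. Metric projection onto non-convex sets

*Proof of Theorem 3.*

*Step 1: a discrepancy based on tests.* For each dyadic number $s\in\{2^k:k\in\mathbb Z\}$, fix a maximal $s$-separated subset $\mathcal N_s$ of $K$. For $x\in K$, let $V(x,s)$ consist of the vectors $(a'-a)/\|a'-a\|$, where $a,a'$ are distinct points of $\mathcal N_s\cap\mathbb B(x,17s)$. For $y\in\Theta$, put
$$
G(x,y)=\sup\{s\text{ dyadic}:\ |\langle v,y-x\rangle|\ge s\ \text{ for some }v\in V(x,s)\}.
$$
Then $0\le G(x,y)\le\|y-x\|$. We claim that
$$
G(x,y)+\|y-y'\|+G(x',y')\ge\|x-x'\|/16\qquad(x,x'\in K;\ y,y'\in\Theta).
\tag{S8}
$$

For $x\ne x'$, choose a dyadic $s$ with $8s\le\|x-x'\|<16s$. Take $a,a'\in\mathcal N_s$ at distance less than $s$ from $x,x'$ respectively. The vector $v=(a'-a)/\|a'-a\|$ belongs to both $V(x,s)$ and $V(x',s)$, and
$$
\langle v,x'-x\rangle\ge\|a'-a\|-2s\ge4s .
$$
At least one of $|\langle v,y-x\rangle|$, $\|y-y'\|$ and $|\langle v,y'-x'\rangle|$ is therefore at least $s$. The left side of (S8) is then at least $s$, which proves the claim.

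*Step 2: the semimetric.* Define the cost of a step between $y$ and $z$ as the least of $\|y-z\|$, of $G(y,z)$ if $y\in K$, and of $G(z,y)$ if $z\in K$. Let $\rho(y,z)$ be the infimum of the total costs of finite chains from $y$ to $z$. This is a semimetric with $\rho(y,z)\le\|y-z\|$, and $\rho(x,y)\le G(x,y)$ for $x\in K$.

Cut a chain between two points of $K$ at each of its visits to $K$. Consider a piece $x,y,\ldots,y',x'$ whose interior points lie outside $K$. Its cost is at least $G(x,y)+\|y-y'\|+G(x',y')$, and hence at least $\|x-x'\|/16$. A piece consisting of one step obeys the same bound, by (S8) with $y=y'=x$ or $y=y'=x'$. Summing over the pieces gives
$$
\|x-x'\|\le16\rho(x,x')\qquad(x,x'\in K).
\tag{S9}
$$

*Step 3: the projection.* The function $h(y)=\inf_{x\in K}\rho(y,x)$ is continuous. Where $h(y)>0$, let $Ty$ be the first term $x_i$ of a fixed dense sequence in $K$ with $\rho(y,x_i)<2h(y)$. Where $h(y)=0$, every minimizing sequence is Cauchy by (S9). Let $Ty$ be its limit, which is the unique point of $K$ with $\rho(y,Ty)=0$. By (S9), $T$ is Lipschitz on the closed set $\{h=0\}$.

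Thus $T$ is a Borel $\rho$-projection with factor $2$. Lemma 1 gives $\|Ty-x\|\le48\rho(y,x)$. This proves (i), and shows that
$$
\|T\theta-\theta_0\|\le48\{G(\theta_0,\theta_0+W)+\|\Delta\|\}.
\tag{S10}
$$

*Step 4: the probability bound.* We may assume $R_{\rm loc}(\theta_0)<\infty$. Put $t=R_{\rm loc}(\theta_0)+2M\sigma$ and $m_s=|\mathcal N_s\cap\mathbb B(\theta_0,17s)|$. For dyadic $s>t$, Lemma S1 applies with $\delta=s$ and $D=34s$. Since $\tau\ge122\sigma$,
$$
\log m_s\le1.6(34s)^2/\tau^2\le s^2/(8\sigma^2).
$$
Up to sign, $V(\theta_0,s)$ has at most $m_s^2/2$ elements. Summing over dyadic $s>t$ gives
$$
\operatorname{pr}\{G(\theta_0,\theta_0+W)>t\}\le\sum_{s>t}m_s^2e^{-s^2/(2\sigma^2)}\le\sum_{s>t}e^{-s^2/(4\sigma^2)}\le\sum_{j\ge0}e^{-4^jM^2}\le2e^{-M^2}.
$$
Together with (S10), this proves (ii). $\square$

*Proof of Theorem 4.* Rescale so that $\sigma=1$. Put $L=p^{1/4}/2$ and $U=\{\pm p^{-1/2}\}^p$, and let $D$ be the closed Euclidean ball of radius $3$ about zero. Define
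$$
K=\bigcup_{u\in U}\big\{z_u+(D\cup\{Lu\})\big\},
$$
where the translations $z_u$ place these pieces at mutual distances greater than $1000p^{1/2}$.

Suppose that we observe $Y=x+\tau Z$ with $x\in K$ and $\tau\le122$. By Markov's inequality, $\|\tau Z\|\le500p^{1/2}$ with probability at least $0.94$. On that event, the piece nearest to $Y$ contains $x$. If the nearest piece has index $u$, report $z_u+Lu$ when $\langle u,Y-z_u\rangle>L/2$, and report $z_u$ otherwise. For the correct piece, this test errs with probability at most $122^2/(L/2-3)^2$, which tends to zero. Hence $R(K)\le3$ for large $p$.

Now let $\psi$ be any norm, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$. The variable $\psi(Z)$ has a continuous distribution function, so there is a set $C=\{z:\psi(z)\le c\}$ with $\gamma(C)=0.1$. The Gaussian isoperimetric inequality (Borell, 1975) states that the closed Euclidean $r$-neighbourhood of $C$ has measure at least $\Phi[\Phi^{-1}\{\gamma(C)\}+r]$, where $\Phi$ is the standard normal distribution function. In particular, $\gamma(C+D)>0.95$.

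Let $u$ be uniform on $U$ and independent of $Z$. By the usual mixture calculation (Ingster & Suslina, 2003), the chi-squared divergence of the law of $Z+Lu$ from $\gamma$ is
$$
E\,e^{L^2\langle u,u'\rangle}-1=\{\cosh(L^2/p)\}^p-1\le e^{1/32}-1,
$$
where $u'$ is an independent copy of $u$. The total variation distance is at most half the square root of this quantity, and so is less than $0.1$. Thus the event
$$
Z\notin C,\qquad Z+Lu\in C+D
$$
has probability at least $0.95-0.1-0.1=3/4$. The same bound therefore holds for some fixed $u\in U$.

For this $u$ take $\theta_0=z_u+Lu$. On the event above, there is $w\in D$ with
$$
\psi\{\theta-(z_u+w)\}\le c<\psi(\theta-\theta_0),
$$
so $T\theta\ne\theta_0$. Every other point of $K$ is at distance at least $L-3$ from $\theta_0$, and $L-3\ge p^{1/4}/4$ for large $p$. $\square$
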